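# Stepping Out Is Optimal: Shrinking the Dark Side of the Moon to a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Cauchy Projection Sampler runs a random walk on a spherical cap, and needs a rule for proposals that fall outside it, on the dark side. We ask which rule is best. For a broad class of targets, we prove that the original stepping-out rule is optimal in the limit of small steps. It attains the least asymptotic variance for every square-integrable function at once, even against rules that are non-reversible or use exact samples. The reason is that it merges all directions at infinity into one point. This requires an observer above the equator: from the centre of the sphere, the Cauchy target gives Brownian motion on real projective space instead. In dimension $d$, an observer at height $d^{-1/2}$ yields polynomial spectral gaps for a class of multimodal targets, and regeneration every $O(d^2)$ iterations for Cauchy tails. At the same step-sizes, rejecting dark proposals can be exponentially worse in both respects.

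## 1. Introduction

### 1.1 Proposals on the dark side

Random-walk samplers explore heavy tails slowly, and one remedy is to compactify the state space (Yang et al., 2024). The Sub-Cauchy Projection Sampler (SCS) of Grazzi et al. (2026) identifies $\mathbb R^d$ with the part of a sphere below an interior observer, called the bright side. The rim of the bright side represents infinity, and the remaining cap is the dark side.

When a proposal is dark, SCS *steps out*: it repeats the same step along the same great circle until it reaches the bright side. This was introduced as a boundary correction that preserves detailed balance, and the observer was placed so that it would seldom be needed. One could also reject the proposal, reflect it, or restart from a distribution tailored to the target. How much can be gained by choosing this rule well, and which rule gains the most?

### 1.2 Overview of the results

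Let $a$ be the height of the observer above the equator and $h$ the step-size.

- **Optimality.** For $a>0$, stepping out attains the best asymptotic variance and the best spectral gap of any rule, up to a factor tending to one as $h\to0$ (Theorem 1). For Student-type tails, it strictly improves on rejection exactly when the tail index is below two.
- **The equator.** For a central observer, stepping out joins only opposite directions at infinity, and optimality fails (Theorem 2).
- **High dimensions.** For $a=d^{-1/2}$, we bound the spectral gap non-asymptotically, allowing deep valleys between directions (Theorem 3).
- **Regeneration.** At this height and with $h\asymp1/d$, the chain regenerates every $O(d^2)$ iterations for targets with Cauchy far tails, whatever their bulk (Theorem 4).

The mechanism is that a small step into the dark side becomes a long jump, which has a chance of forgetting where it started. This chance does not vanish with $h$.

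### 1.3 Illustration on the Cauchy distribution

A central observer sees the standard Cauchy distribution as the uniform distribution on a hemisphere. With rejection, small steps give reflected Brownian motion, with spectral gap $d/2$. With stepping out, every dark arc is a half circle, so the chain re-enters at the antipode. The limit is Brownian motion on $\mathbb{RP}^d$, with gap $d+1$.

Antipodal jumps do nothing for a function such as $x_1x_2$, although the best rule removes more than a third of its variance (Section 4.1). Once the observer is raised, the dark arcs have varying lengths and the re-entry point is scattered over the whole rim. Stepping out then becomes optimal.

### 1.4 Related work

Stepping out is a spherical version of the skipping sampler of Moriarty et al. (2021), who prove that skipping is at least as good as rejection in the Peskun order. Waagepetersen et al. (2026) add reflection and teleportation rules to SCS, and derive its optimal scaling for product targets with four moments. Milinanni et al. (2026) prove polynomial mixing from warm starts for convex measures with tails lighter than Cauchy, by an argument that discards a neighbourhood of the rim. We know of no earlier result that identifies an optimal rule, or that draws a quantitative benefit from crossing the dark side.

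Collapsing a boundary to a point is known as darning (Chen & Fukushima, 2012). Chen & Peng (2018) obtain darned processes by adding jumps of increasing intensity, and Lou (2022) approximates them by lattice walks. Here darning arises from an unmodified Metropolis algorithm. Our limit arguments use the ideas of Mosco (1994) and Bourgain et al. (2001).

### 1.5 Outline and notation

Section 2 contains the optimality and gap results. Section 3 concerns the latitude and regeneration, and Section 4 gives examples. The longer proofs are in the Appendix.

Throughout, $d\ge2$ and $\pi$ is a positive continuous probability density on $\mathbb R^d$. The unit sphere $S^d$ is centred at the origin and has uniform probability measure $\sigma$. Under $\sigma$, the coordinate $x_{d+1}$ has density $c_d(1-z^2)^{d/2-1}$, where $c_d\asymp\sqrt d$. The observer $o$ satisfies $|o|<1$ and $o_{d+1}=a\in[0,1)$, so the latitude of Grazzi et al. is $\ell_o=1+a$. Put
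$$
b=\sqrt{1-a^2},\qquad t(x)=a-x_{d+1},\qquad B=\{t>0\},\qquad A_\delta=\{0<t<\delta\}.
$$
The longitude of $x$ is $\xi=x_{1:d}/|x_{1:d}|$. The constants $c,C>0$ are universal in Proposition 2, Corollary 1, Theorems 3 and 4, and their proofs and applications. Elsewhere they may depend on $d$, $\pi$ and the projection, but never on $h$.

## 2. Escaping the dark side

### 2.1 Escape rules

After reparametrizing its location $m$ and invertible scale matrix $R$, the Sub-Cauchy Projection is
$$
\Phi(x)=m+R\,(x-o)_{1:d}/t(x),\qquad x\in B.
$$
Its Jacobian is $|\det R|(1-\langle x,o\rangle)t^{-d-1}$ (Waagepetersen et al., 2026, Proposition 2). Let $\mu=w\sigma$ be the target transported to $B$. Since $1+|\Phi|\asymp1/t$,
$$
w\asymp W\circ\Phi,\qquad W(y)=(1+|y|)^{d+1}\pi(y).\tag{1}
$$

From $x$, draw a uniform unit tangent vector $u$ and an independent angle $\alpha=\arctan(h\chi_d)$, where $\chi_d$ has the chi distribution. Write $\gamma(s)=x\cos s+u\sin s$. The first proposal is $x'=\gamma(\alpha)$. SCS takes $x^\star=\gamma(K\alpha)$, with $K\ge1$ the least integer for which this point is bright, and accepts it with probability $1\wedge w(x^\star)/w(x)$. The $\sigma$-density $q_h(x,x^\star)$ of this proposal is symmetric, and the resulting kernel $P_h$ is $\mu$-reversible (Grazzi et al., 2026, Section 2.2).

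Let $p_h(x)$ be the probability that $x'$ is dark. Let $M_h$ be the sub-Markov kernel of the transition on the event that $x'$ is bright.

**Definition 1.** An *escape rule* is a Markov kernel $P$ on $B$ with $\mu P=\mu$ and $P\ge M_h$. The set of escape rules is $\mathcal P_h$.

Thus anything that preserves the target is allowed after a dark proposal. Examples are $P_h$, the rejection rule $P_h^0=M_h+p_hI$, and the *ideal restart*, which draws an exact sample from $p_h\mu/\mu(p_h)$.

Inner products and norms of functions are taken in $L^2(\mu)$. For centred $f$, define
$$
\mathrm{var}(f,P)=2\liminf_{\eta\downarrow0}\langle f,(\eta+I-P)^{-1}f\rangle-\|f\|^2 .
$$
By Abel summation, this is the usual asymptotic variance of the ergodic average whenever the latter exists. Also put
$$
\mathcal D_P(g)=\langle g,(I-P)g\rangle,\qquad \mathrm{gap}(P)=\inf_g\frac{\mathcal D_P(g)}{\mathrm{var}_\mu(g)}.
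$$
We write $\mathcal D_h$ and $\mathcal D_h^0$ for the forms of $P_h$ and $P_h^0$. For reversible $P$, the spectral theorem gives the standard formula
$$
\mathrm{var}(f,P)+\|f\|^2=2\sup_g\{2\langle f,g\rangle-\mathcal D_P(g)\}.\tag{2}
$$

A single quadratic form limits the performance of all rules, reversible or not.

**Proposition 1.** *Let $\mathcal D_h^\dagger(g)=\mathcal D_h^0(g)+2\mu(p_hg^2)$. Every $P\in\mathcal P_h$ satisfies $\mathcal D_h^0\le\mathcal D_P\le\mathcal D_h^\dagger$ and*
$$
\mathrm{var}(f,P)+\|f\|^2\ge2\sup_g\{2\langle f,g\rangle-\mathcal D_h^\dagger(g)\}.
$$

### 2.2 Crossing the dark side

The main geometric estimate says that one crossing connects almost any two points close to the rim.

**Proposition 2.** *Let $0<a<1$, $h\le1/(8d)$, $8h\sqrt d\le r_0\le1$ and $\delta=ar_0h\sqrt d/16$. If $x,x^\star\in A_\delta$ are at spherical distance at least $r_0$, then*
$$
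q_h(x,x^\star)\ge\frac{c}{hd}.
$$

Near the rim, SCS therefore behaves in part like an independence sampler. The condition of Mengersen & Tweedie (1996) for that sampler reads
$$
\sup_{A_\delta}w\le\kappa\,\frac{\mu(A_\delta)}{\sigma(A_\delta)},\qquad\kappa\ge1.\tag{3}
$$

**Corollary 1.** *Let $0<a<1$ and $h\le\min\{1/(8d),\,b/(16\kappa\sqrt d)\}$. If (3) holds for $\delta=abh\sqrt d/(32\kappa)$, then every $g\in L^2(\mu)$ satisfies*
$$
\inf_{z\in\mathbb R}\int_{A_\delta}(g-z)^2\,d\mu\le\frac{C\kappa^2}{ab^{d-1}}\,\mathcal D_h(g).
$$

*Proof.* Write $A=A_\delta$ and $\mu_A=\mu(\cdot\mid A)$. Call two points far if their distance is at least $r_0=b/(2\kappa)$. On $A$ we have $|x-x'|\ge b|\xi-\xi'|$. A cap of chordal radius $s\le1$ in $S^{d-1}$ has probability at most $s^{d-1}/2$. By (3), the points that are not far from a given point therefore have $\mu_A$-measure at most $1/4$.

For any two points, the set of points far from both has measure at least $1/2$. Passing through this set gives
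$$
\mathrm{var}_{\mu_A}(g)\le4\iint_{\rm far}\{g(x)-g(x')\}^2\,d\mu_A\,d\mu_A .
$$
Since $w(x)\wedge w(x')\ge w(x)w(x')/\sup_Aw$, Proposition 2 and (3) yield
$$
\mathcal D_h(g)\ge\frac{c\,\sigma(A)}{\kappa hd}\,\mu(A)\,\mathrm{var}_{\mu_A}(g).
$$
Finally, $\sigma(A)\ge c_d\delta b^{d-2}\ge c\,ab^{d-1}hd/\kappa$. ∎

### 2.3 Optimality for small steps

**Assumption 1.** There are a ball $U\subset\mathbb R^d$ and $c>0$ such that $W\{sy+(1-s)z\}\ge cW(y)$ for all $y\in\mathbb R^d$, $z\in U$ and $s\in[0,1]$.

**Assumption 2.** Let $T(r)=\int_{|y|\ge r}\pi$. As $r\to\infty$, either $T(r)=O(r^{-2})$ or $\sup_{|y|\ge r}W(y)=O\{rT(r)\}$.

The case $s=0$ of Assumption 1 is the sub-Cauchy condition $\sup W<\infty$. Assumption 2 says that a very heavy tail occupies a positive fraction of the directions. Neither requires differentiability or unimodality.

Let $\mathcal E(g)=\frac12\int_B|\nabla g|^2d\mu$. Let $H$ be the Hilbert space of $g\in H^1_{\rm loc}(B)$ with $\|g\|^2+\mathcal E(g)<\infty$, and let $H_\star$ be the closure of $\mathbb R+C_c^\infty(B)$ in $H$. The domain $H$ describes the Langevin diffusion for $\mu$ reflected at the rim. The domain $H_\star$ describes the same diffusion with the rim collapsed to one point.

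For a closed subspace $F$ with $H_\star\subset F\subset H$, put
$$
V_F(f)=2\sup_{g\in F}\{2\langle f,g\rangle-\mathcal E(g)\},\qquad\lambda_F=\inf_{g\in F}\frac{\mathcal E(g)}{\mathrm{var}_\mu(g)}.
$$
We say that a family of kernels $Q_h$ *has limit $F$* if, as $h\to0$,

- $h^2\mathrm{var}(f,Q_h)\to V_F(f)$ for every centred $f$;
- $h^{-2}\mathrm{gap}(Q_h)\to\lambda_F$;
- $Q_h^{\lfloor s/h^2\rfloor}$ converges strongly in $L^2(\mu)$, for each $s\ge0$, to the semigroup of $(\mathcal E,F)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix any projection with $0<a<1$. Then $P_h$ has limit $H_\star$ and $P_h^0$ has limit $H$. For every nonzero centred $f\in L^2(\mu)$,*
$$
\lim_{h\to0}\frac{\mathrm{var}(f,P_h)}{\inf_{P\in\mathcal P_h}\mathrm{var}(f,P)}=1,\qquad
\lim_{h\to0}\frac{\mathrm{gap}(P_h)}{\sup_{P\in\mathcal P_h}\mathrm{gap}(P)}=1.
$$

The competing rules may depend on both $\pi$ and $f$. The proof also shows that a reversible rule whose moves are no longer than $\alpha$, such as reflection, has the same limit as rejection. The next result says when the two limits differ.

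**Proposition 3.** *Suppose that Assumption 1 holds.*

1. *If $T(r)=O(r^{-2})$, in particular if $\pi$ has finite variance, then $H_\star=H$.*
2. *Suppose that $\pi(y)\ge c|y|^{-d-\nu}$ for some $\nu<2$ and all large $y$ in a nonempty open cone. If $F$ contains the quadratic forms, as $H$ does, then $V_{H_\star}(f)<V_F(f)$ for all $f$ outside a proper closed subspace of the centred functions.*

For $a=0$, let $H_{\rm proj}$ be the closure in $H$ of the Lipschitz functions on $S^d$ with $g(-x)=g(x)$.

**Theorem 2.** *Let $o=0$ and $m=0$. Suppose that Assumption 1 holds and $\pi(-y)\le C\pi(y)$. Then $P_h$ has limit $H_{\rm proj}$, rejection has limit $H$, and the ideal restart has limit $H_\star$.*

Quadratic forms belong to $H_{\rm proj}$. For the tails in Proposition 3(2), stepping out with a central observer is therefore suboptimal.

### 2.4 A spectral gap in high dimensions

Let $s$ be the spherical distance to the rim and $s_0=\arcsin a$. In the coordinates $(s,\xi)$, the density of $\mu$ is $\omega(s,\xi)=c_d\cos^{d-1}(s-s_0)\,w$, which we set to zero beyond the south pole. Consider the condition
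$$
\int_s^\infty\omega(v,\xi)\,dv\le\Lambda\,\omega(s,\xi)\qquad\text{for all }s,\xi.\tag{4}
$$
It rules out a bottleneck between a point and the rim along its own meridian, and does not compare different meridians.

**Theorem 3.** *Let $d\ge4$ and $a=d^{-1/2}$. Suppose that $\log w$ is $L$-Lipschitz for the spherical distance, that (4) holds with $\Lambda\ge d^{-1/2}$, and that (3) holds for all $\delta\le h$. If $h\le\min\{1/(10\kappa d),\,1/(L\sqrt d)\}$, then*
$$
\frac{c\,h^2}{\kappa^3\Lambda^2}\le\mathrm{gap}(P_h)\le\sup_{P\in\mathcal P_h}\mathrm{gap}(P)\le\frac{C\,h^2}{\mathrm{var}_\mu(t)}.
$$

**Remark 1.** Suppose that $\kappa$ and $w$ are bounded, and that $w$ grows by at most a bounded factor down any meridian, all uniformly in $d$. Then both bounds have order $h^2d$, so stepping out is optimal up to a dimension-free factor. Indeed, $\log\cos^{d-1}(s-s_0)$ has derivative at most $2\sqrt d$ and second derivative at most $1-d$, which gives $\Lambda=O(d^{-1/2})$. The density of $t$ is $O(\sqrt d)$, which gives $\mathrm{var}_\mu(t)\gtrsim1/d$.

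## 3. Tuning the latitude

The factor $ab^{d-1}$ in Corollary 1 is largest at
$$
\ell_o=1+d^{-1/2}.
$$
For $d=100$ this happens to be the value $1.1$ used in the experiments of Grazzi et al. Their asymptotic guideline, however, is $a\gtrsim d^{-1/2}\log d$. Regeneration separates the two choices.

A minorization $P(x,\cdot)\ge\theta(x)Q(\cdot)$, with $Q$ a probability measure, splits the chain into independent tours of mean length $1/\mu(\theta)$ (Mykland et al., 1995). Let $\varrho(P)$ be the supremum of $\mu(\theta)$ over all such minorizations. For random-walk samplers, useful minorizations are usually unavailable in high dimensions (Gilks et al., 1998).

**Theorem 4.** *Let $o=(0,\dots,0,a)$ with $0<a\le1/2$, and let $m=0$, $R=I$ and $h\le1/(8d)$. Write $\pi_C$ for the standard Cauchy density.*

1. *If $\beta^{-1}\le\pi/\pi_C\le\beta$ on $\{|y|\ge1/h\}$, then $\varrho(P_h)\ge c\,\beta^{-3}\,h\,a^2b^d$.*
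2. *If $\pi=\pi_C$, then $\varrho(P_h)\le Ce^{-cda^2}$ and $\varrho(P_h^0)\le Ce^{-cd}$.*

With $a=d^{-1/2}$ and $h=1/(8d)$, tours have mean length $O(\beta^3d^2)$. For the Cauchy target, their mean length is superpolynomial if $a\gtrsim d^{-1/2}\log d$, and exponential if dark proposals are rejected.

## 4. Examples

### 4.1 Student and skew $t$ distributions

If $\pi(y)\asymp(1+|y|)^{-d-\nu}$ with $\nu\ge1$, then $W\asymp(1+|y|)^{1-\nu}$ and Assumptions 1 and 2 hold. This covers multivariate Student and skew $t$ distributions and their finite mixtures. For $a>0$, stepping out is asymptotically optimal, and it strictly improves on rejection if and only if $\nu<2$.

For $\pi=\pi_C$, $m=0$ and $R=I$, we have
$$
w(x)=\frac{2(1-\langle x,o\rangle)}{|x-o|^{d+1}}.\tag{5}
$$
At $o=0$ this is constant, and spherical harmonics of degree $k$ have eigenvalue $k(k+d-1)/2$ for $\mathcal E$. Hence $\lambda_H=d/2$ and $\lambda_{H_{\rm proj}}=d+1$.

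For $f=x_1x_2$, both limiting variances equal $2\|f\|^2/(d+1)$. The centred maximizer in $H_\star$ is odd in $x_1$ and in $x_2$, so it vanishes on the rim. Its odd extension across the equator involves only degrees $k\ge3$. Thus $V_{H_\star}(f)\le4\|f\|^2/\{3(d+2)\}$, which proves the claim in Section 1.3.

### 4.2 Bayesian binary regression

Consider the likelihood $\prod_{i=1}^n\Psi(v_i^\top y)$, where $v_i\ne0$ are the signed covariates. Let $\Psi$ be a positive, continuous, symmetric distribution function with finite mean, such as the logistic, normal or $t_2$ distribution function. Take a multivariate $t_\nu$ prior with $\nu\ge1$.

Assumption 1 follows from $\Psi\{sp+(1-s)q\}\ge\Psi(p)\Psi(q)$. Under complete separation, the likelihood is at least $2^{-n}$ on an open cone. Then $T(r)\asymp r^{-\nu}$ and Assumption 2 holds.

Otherwise, Gordan's theorem gives $\sum_i\tau_iv_i=0$ with $\tau_i\ge0$ and, say, $\tau_1>0$. The likelihood is then at most $\Psi(-c|v_1^\top y|)$, whose integral over $\{|y|\le2r\}$ is $O(r^{d-1})$. Summing over dyadic shells gives $T(r)=O(r^{-\nu-1})=O(r^{-2})$.

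Theorem 1 therefore applies to every such data set. The escape rule matters in the limit exactly when the data are completely separated and $\nu<2$.

### 4.3 A bimodal target

Let $d\ge4$, $a=d^{-1/2}$ and
$$
w(x)\propto\exp\{d\min(1,2\sqrt d\,|x_1|)\}.
$$
This defines a target with Cauchy-type tails and a deep valley along a hyperplane. Since $E\xi_1^2=1/d$ and $E\xi_1^4\le3/d^2$, the Paley–Zygmund inequality gives
$$
\sigma\{2\sqrt d\,|x_1|\ge1\mid x_{d+1}=z\}\ge4/27,\qquad |z|\le1/2.\tag{6}
$$
Hence $w$ and $\kappa$ are bounded uniformly in $d$. Down a meridian, $|x_1|$ grows by a factor of at most $1/b\le1+1/d$, so $w$ grows by a factor of at most $e$. Also $L=2d^{3/2}$. For $h\le cd^{-2}$, we obtain
$$
\mathrm{gap}(P_h)\asymp\sup_{P\in\mathcal P_h}\mathrm{gap}(P)\asymp h^2d,\qquad\mathrm{gap}(P_h^0)\le Ce^{-cd}.
$$
The first statement is Remark 1. For the second, test with the indicator of $\{x_1>0\}$. A bright move across the valley either has an endpoint with $|x_1|\le1/(4\sqrt d)$, where $w\le Ce^{-d/2}$, or requires $\chi_d\ge4\sqrt d$.

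## 5. Discussion

With a raised observer and small steps, stepping out matches an ideal restart at no extra cost in density evaluations. The results have three main limitations.

1. *Step-size and anisotropy.* Rules are compared at a common small step-size, and exact optimality is a limit in fixed dimension. The non-asymptotic bounds depend on $\kappa$, which can be exponential in $d$ if $R$ does not match the shape of the tails.
2. *The transition at the equator.* We have not determined the limit when $a$ and $h$ tend to zero together.
3. *Tails concentrated on few directions.* Independent Student priors, as in the regression experiments of Grazzi et al., can give posteriors that are not sub-Cauchy along a separating axis. Theorem 1 does not cover them.

## A. Appendix

### A.1 Proof of Proposition 1

The measure $\mu(dx)M_h(x,dx')$ is symmetric and $\mu P=\mu$. Hence the nonnegative measure $\Gamma(dx,dx')=\mu(dx)(P-M_h)(x,dx')$ has both marginals equal to $p_h\mu$. For $v,g\in L^2(\mu)$,
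$$
\langle(I-P)v,g\rangle=\langle(I-P_h^0)v,g\rangle+\int\{v(x)-v(x')\}g(x)\,d\Gamma .
$$
When $g=v$, the last term equals
$$
\mathcal B(v)=\tfrac12\int\{v(x)-v(x')\}^2d\Gamma\in[0,\,2\mu(p_hv^2)].
$$
This proves the first claim. For general $g$, that term is bounded in absolute value by $\{\mathcal B(v)\cdot2\mu(p_hg^2)\}^{1/2}$.

Take $v=(\eta+I-P)^{-1}f$, so that $\langle f,v\rangle=\eta\|v\|^2+\mathcal D_h^0(v)+\mathcal B(v)$. The operator $I-P_h^0$ is self-adjoint and nonnegative. Applying Cauchy–Schwarz to each of the three terms of $\langle f,g\rangle=\langle(\eta+I-P)v,g\rangle$ gives
$$
2\langle f,g\rangle\le\langle f,v\rangle+\eta\|g\|^2+\mathcal D_h^\dagger(g).
$$
Let $\eta\downarrow0$. ∎

### A.2 Proof of Proposition 2

Let $f_h$ be the density of $\alpha$. Consider a great-circle arc of length $r\in(0,2\pi)\setminus\{\pi\}$ from $x\in B$ to $x^\star\in B$. Call $k\ge2$ *allowed* if the part of the arc with parameter in $[r/k,\,r-r/k]$ is dark. A step of size $r/k$ along the arc then steps out to $x^\star$. In polar coordinates about $x$, the volume element is $c_d|\sin r|^{d-1}dr\,du$. Therefore
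$$
q_h(x,x^\star)\ge\frac1{c_d|\sin r|^{d-1}}\sum_{k\text{ allowed}}\frac{f_h(r/k)}k.\tag{7}
$$

*Allowed steps.* Put $\varepsilon=h\sqrt d<0.09$. Use the shortest arc, so that $r_0\le r<\pi$. Suppose that $\alpha=r/k\in[\varepsilon/2,2\varepsilon]$, which implies $\alpha\le r/4$. For $s\in[\alpha,r-\alpha]$, the height of the arc is
$$
\frac{x_{d+1}\sin(r-s)+x^\star_{d+1}\sin s}{\sin r}\ge(a-\delta)\frac{\cos(r/2-\alpha)}{\cos(r/2)}.
$$
The logarithm of the last ratio is $\int_{r/2-\alpha}^{r/2}\tan v\,dv\ge\varepsilon r_0/8$. The height is thus at least $a(1-\varepsilon r_0/16)(1+\varepsilon r_0/8)\ge a$, and $k$ is allowed.

*Density of the step.* By Stirling's formula, the density of $\chi_d$ at $\sqrt d$ is at least $c$. Using $\log(1+z)\ge z-z^2/2$ in the formula for this density gives
$$
f_h(\alpha)\ge ch^{-1}e^{-v^2}\qquad\text{if }\tan\alpha=\varepsilon+hv,\quad0\le v\le\sqrt d.
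$$
Put $\alpha_1=\arctan\varepsilon$ and $\alpha_2=\arctan(\varepsilon+h)$. Both lie in $[\varepsilon/2,2\varepsilon]$, and $\alpha_2-\alpha_1\ge h/2$.

*Case $r\ge8hd$.* The interval $[r/\alpha_2,r/\alpha_1]$ has length at least $r/(8hd)\ge1$, so it contains at least $r/(16hd)$ integers. Each is allowed and contributes at least $c\varepsilon/(rh)$ to the sum in (7). The sum is at least $c\sqrt d/(hd)$, which suffices.

*Case $r<8hd$.* Here $r<1$. Take $k=\lfloor r/\alpha_1\rfloor\ge8$. Then $\alpha_1\le r/k\le9\alpha_1/8$, so $k$ is allowed and $\varepsilon\le\tan(r/k)\le5\varepsilon/4$. This term contributes at least $ce^{-d/16}\sqrt d/(hd)$. The exponential factor is absorbed by $(\sin r)^{1-d}\ge(\sin1)^{1-d}\ge e^{d/16}$. ∎

### A.3 Two lemmas on small-step limits

In this subsection, Assumption 1 holds and $0\le a<1$. A sequence $g_h$, with $h\to0$, is *admissible* if $\|g_h\|^2+h^{-2}\mathcal D_h^0(g_h)$ is bounded.

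**Lemma 1.**

1. *$H$ embeds compactly in $L^2(\mu)$, and $C^\infty(\bar B)$ is dense in $H$.*
2. *If $g$ is Lipschitz, then $h^{-2}\mathcal D_h^0(g)\to\mathcal E(g)$.*
3. *An admissible sequence is precompact in $L^2(\mu)$. If it converges to $g$, then $g\in H$ and $\mathcal E(g)\le\liminf h^{-2}\mathcal D_h^0(g_h)$.*
4. *If in addition $\int_{A_{c_0h}}(g_h-z_h)^2d\mu=O(h^2)$ for some $c_0>0$ and $z_h\in\mathbb R$, then $g\in H_\star$.*

*Proof.* We first construct a smoothing operator that averages only towards the interior.

The map $(\rho,x)\mapsto\rho(x-o)$ is a diffeomorphism from $(0,\infty)\times S^d$ onto $\mathbb R^{d+1}\setminus\{0\}$. It sends $(0,\infty)\times B$ to the half-space $\{X_{d+1}<0\}$. Extend functions on $B$, including $w$ and $\Phi$, to this half-space by making them independent of $\rho$. Then $\Phi(X+\zeta)$ is a convex combination of $\Phi(X)$ and $\Phi(\zeta)$.

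Choose a closed ball $Z$ in the half-space with $\Phi(Z)\subset U$. Assumption 1 and (1) give
$$
w(X+v\zeta)\ge c\,w(X),\qquad v\ge0,\ \zeta\in Z.\tag{8}
$$
Let $\varphi$ be a smooth probability density supported in $Z$, and let $\Omega=\{\rho(x-o):1<\rho<2,\ x\in B\}$. Define
$$
S_hg(x)=\int_1^2\!\!\int g\{\rho(x-o)+h\zeta\}\,\varphi(\zeta)\,d\zeta\,d\rho,
$$
$$
N_h(g)=\int_Z\int_\Omega\{g(X+h\zeta)-g(X)\}^2w(X)\,dX\,d\zeta.
$$
The function $S_hg$ is smooth on $\bar B$ and uses only values of $g$ on a compact subset of $B$. Thus $S_h$ is bounded from $L^2(\mu)$ to $C^1(\bar B)$, and is compact on $L^2(\mu)$.

The gradient in $X$ of the inner convolution is $-h^{-1}\int\{g(X+h\zeta)-g(X)\}\nabla\varphi(\zeta)\,d\zeta$. Also $dX\asymp d\rho\,d\sigma$ for $1/2<\rho<3$. Cauchy–Schwarz therefore gives
$$
\|S_hg-g\|^2+h^2\mathcal E(S_hg)\le CN_h(g).\tag{9}
$$
For small $h$, we claim that
$$
N_h(g)\le C\mathcal D_h^0(g),\qquad\text{and}\qquad N_h(g)\le Ch^2\mathcal E(g)\ \text{ if }g\in H.\tag{10}
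$$
For the first bound, substitute $X'=X+h\zeta=\rho'(x'-o)$ and note that $|\rho-\rho'|+|x-x'|\le Ch$. By (8),
$$
N_h(g)\le Ch^{-d}\iint_{x,x'\in B,\ |x-x'|\le Ch}\{g(x)-g(x')\}^2\{w(x)\wedge w(x')\}\,d\sigma\,d\sigma .
$$
The first proposal has density at least $ch^{-d}$ on this region, which proves the bound. For the second bound, integrate $\nabla g$ along the segment from $X$ to $X+h\zeta$ and use (8).

*Part 1.* By (9) and (10), the embedding of $H$ is a norm limit of the compact operators $S_h$. For $g\in H$, the functions $S_hg$ are bounded in $H$ and converge to $g$ in $L^2(\mu)$, hence weakly in $H$. A weakly dense subspace is dense.

*Part 2.* Use dominated convergence, with $|g(x')-g(x)|\le Ch\chi_d$, the almost everywhere differentiability of $g$, and the continuity of $w$.

*Part 3.* By (9) and (10), $S_hg_h$ is bounded in $H$ and $\|S_hg_h-g_h\|=O(h)$. This gives precompactness and $g\in H$.

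For the sharp constant, equip $TS^d$ with the measure $\mathsf m$ under which $x\sim\sigma$ and the tangent vector $v$ is standard Gaussian. Let $\Theta_h$ be the geodesic flow run for time $\arctan(h|v|)/|v|$. It preserves $\mathsf m$, because this time depends only on the conserved speed. Put $\Delta_h=(g_h\circ\Theta_h-g_h)/h$.

On a compact set $J\subset TB$, continuity of $w$ gives
$$
h^{-2}\mathcal D_h^0(g_h)\ge\frac{1-o(1)}2\int_J\Delta_h^2\,w\,d\mathsf m.
$$
For $\psi\in C_c^\infty(TB)$,
$$
\int\Delta_h\psi\,d\mathsf m=\int g_h\,\frac{\psi\circ\Theta_h^{-1}-\psi}h\,d\mathsf m\longrightarrow\int\langle\nabla g,v\rangle\,\psi\,d\mathsf m.
$$
So $\Delta_h\to\langle\nabla g,v\rangle$ weakly in $L^2(J)$. Apply weak lower semicontinuity and let $J$ increase to $TB$.

*Part 4.* Let $\phi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set
$$
G_h=z_h+\phi\{t/(c_0h)\}(S_hg_h-z_h)\in\mathbb R+C_c^\infty(B).
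$$
The hypothesis and $\|S_hg_h-g_h\|=O(h)$ give $\int_{A_{c_0h}}(S_hg_h-z_h)^2d\mu=O(h^2)$. The cutoff has gradient $O(1/h)$. Hence $G_h$ is bounded in $H$ and converges to $g$ in $L^2(\mu)$. Since $H_\star$ is weakly closed, $g\in H_\star$. ∎

**Lemma 2.** *A family of reversible rules $Q_h\in\mathcal P_h$ has limit $F$ provided that:*

*(a) every $L^2$-limit of a sequence with $\mathcal D_{Q_h}(g_h)=O(h^2)$ lies in $F$;*

*(b) $h^{-2}\mathcal D_{Q_h}(g)\to\mathcal E(g)$ on a dense subspace of $F$.*

*Proof.* Condition (b) and (2) give $\limsup h^{-2}\mathrm{gap}(Q_h)\le\lambda_F$ and $\liminf h^2\mathrm{var}(f,Q_h)\ge V_F(f)$.

Apply Lemma 1(3) and (a) to centred near-minimizers of the gap with unit norm. This gives $\liminf h^{-2}\mathrm{gap}(Q_h)\ge\lambda_F$. Here $\lambda_F>0$, by the compact embedding and the connectedness of $B$.

Consequently, centred near-maximizers of $2\langle f,g\rangle-h^{-2}\mathcal D_{Q_h}(g)$ have bounded norm and satisfy $\mathcal D_{Q_h}(g_h)=O(h^2)$. Lemma 1(3) and (a) now give $\limsup h^2\mathrm{var}(f,Q_h)\le V_F(f)$.

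In the same way, for any $f\in L^2(\mu)$, the minimizers of $h^{-2}\mathcal D_{Q_h}(g)+\|g-f\|^2$ converge in $L^2(\mu)$ to the unique minimizer of $\mathcal E(g)+\|g-f\|^2$ on $F$. This is strong resolvent convergence of $h^{-2}(I-Q_h)$. The functions $(1-h^2v)^{\lfloor s/h^2\rfloor}$ are bounded by one in absolute value on its spectrum and tend to $e^{-sv}$ locally uniformly. Convergence to the semigroup follows. ∎

### A.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* In case 1, $\mu(A_h)=O(h^2)$. Lemma 1(4), applied to constant sequences, shows that $C^\infty(\bar B)\subset H_\star$. Hence $H_\star=H$.

In case 2, $w\ge ct^{\nu-1}$ near a nonempty open piece $\Sigma$ of the rim. Since $\int_0^1t^{1-\nu}dt<\infty$, Cauchy–Schwarz along meridians gives $\|g\|_{L^2(\Sigma)}\le C\|g\|_H$ for $g\in C^\infty(\bar B)$. Smooth members of $H_\star$ are therefore constant on $\Sigma$. Since $d\ge2$, some quadratic form is not constant there, so $H_\star\ne F$.

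Let $g_f$ be the centred maximizer in the definition of $V_F(f)$. It solves $\mathcal E(g_f,g)=\langle f,g\rangle$ for all $g\in F$. The map $f\mapsto g_f$ is thus bounded and linear, with dense range in the centred part of $F$. The equality $V_{H_\star}(f)=V_F(f)$ holds exactly when $g_f\in H_\star$, which defines a proper closed subspace. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 show that $P_h^0$ has limit $H$. By dominated convergence,
$$
E_\mu\big(\alpha^2\,\mathbf 1\{x'\notin B\}\big)=o(h^2).\tag{11}
$$
So every reversible rule whose moves are no longer than $\alpha$ also has limit $H$.

For $g\in C_c^\infty(B)$, we have $\mu(p_hg^2)\le C\,\mathbb P(h\chi_d\ge c)=o(h^2)$. Hence
$$
h^{-2}\mathcal D_h^\dagger(g)\to\mathcal E(g).\tag{12}
$$
Proposition 1 now gives
$$
\liminf_{h\to0}h^2\inf_{P\in\mathcal P_h}\mathrm{var}(f,P)\ge V_{H_\star}(f),\qquad
\limsup_{h\to0}h^{-2}\sup_{P\in\mathcal P_h}\mathrm{gap}(P)\le\lambda_{H_\star}.
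$$
Both right-hand sides are finite and positive. It remains to show that $P_h$ has limit $H_\star$.

Condition (b) of Lemma 2 follows from (12) and Proposition 1. If $T(r)=O(r^{-2})$, condition (a) follows from $H_\star=H$.

Otherwise, Assumption 2 gives, for large $r$,
$$
-T'(r)\le Cr^{-2}\sup_{|y|\ge r}W(y)\le CT(r)/r.
$$
Thus $T(r)\le CT(2r)$. For small $\delta$, we have $\{|y|\ge C/\delta\}\subset\Phi(A_\delta)\subset\{|y|\ge c/\delta\}$, and so
$$
\sup_{A_\delta}w\le C\delta^{-1}T(c/\delta)\le C\delta^{-1}\mu(A_\delta).
$$
Since $\sigma(A_\delta)\asymp\delta$, condition (3) holds for all small $\delta$ with one value of $\kappa$. If $\mathcal D_h(g_h)=O(h^2)$, Corollary 1 then supplies the hypothesis of Lemma 1(4). This proves (a). ∎

### A.5 Proof of Theorem 2

Here and in Section A.6 we use the overlap of transition laws, in the spirit of Lovász & Simonovits (1993). Put $e_g(x)=\int\{g(x)-g(x')\}^2P_h(x,dx')$, so that $\mu(e_g)=2\mathcal D_h(g)$. If $P_h(x,\cdot)\wedge P_h(\tilde x,\cdot)$ has mass at least $c$, the triangle inequality gives
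$$
\{g(x)-g(\tilde x)\}^2\le2c^{-1}\{e_g(x)+e_g(\tilde x)\}.\tag{13}
$$

The argument for rejection, together with (11) and (12), also holds at $a=0$. The ideal restart is reversible, with form $\mathcal D_h^0(g)+\inf_z\mu\{p_h(g-z)^2\}$. Since $p_h\ge c$ on $A_h$, it has limit $H_\star$ by Lemmas 1(4) and 2.

We now verify Lemma 2 for $P_h$. Dark arcs are half circles, so after a dark proposal $x^\star$ lies within $2\alpha$ of $-x$. For Lipschitz $g$ with $g(-x)=g(x)$, (11) then gives condition (b).

For condition (a), let $\bar x=(-x_{1:d},x_{d+1})$, so that $w(\bar x)\asymp w(x)$. For $x\in A_h$, let $U_x\subset B$ be the radial projection of $\bar x+hZ$. Then $\sigma(U_x)\ge ch^d$, and $U_x$ lies within $C_0h$ of both $\bar x$ and $-x$, for some constant $C_0$. By (8), proposals in $U_x$ are accepted with probability at least $c$ from both $x$ and $\bar x$.

From $\bar x$, the first proposal has density at least $ch^{-d}$ on $U_x$. From $x$, use the arc through $-x$ to $x^\star\in U_x$. It has length $r\in(\pi,\pi+C_0h]$, and its dark part is an interval of length $\pi$. Every $k$ with $r/k\in[C_0h,2C_0h]$ is therefore allowed. There are at least $c/h$ such integers, each contributes at least $c$ to the sum in (7), and $|\sin r|\le C_0h$. So $q_h(x,x^\star)\ge ch^{-d}$ as well.

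Applying (13) to $x$ and $\bar x$ and integrating gives
$$
\int_{A_h}\{g(x)-g(\bar x)\}^2d\mu\le C\mathcal D_h(g).
$$
Suppose that $g_h\to g$ and $\mathcal D_h(g_h)=O(h^2)$. Split these functions into even and odd parts under $x\mapsto\bar x$. Both parts are admissible, because $w(\bar x)\asymp w(x)$. By the last display and Lemma 1(4), the odd part of $g$ lies in $H_\star\subset H_{\rm proj}$.

By Lemma 1(1), the even part is a limit in $H$ of even functions in $C^\infty(\bar B)$. Since $\bar x=-x$ on the rim, these extend to antipodally symmetric Lipschitz functions on $S^d$. Thus $g\in H_{\rm proj}$. ∎

### A.6 Proof of Theorem 3

The conditions of Corollary 1 hold with $\delta=bh/(32\kappa)$, and $ab^{d-1}\ge c/\sqrt d$. Put $\eta=c_1\delta$, where $c_1\le1$ is a small universal constant.

*Overlap.* At distance $r<\pi/2$, the density of the first proposal is proportional to $\exp\{-\tan^2r/(2h^2)\}\cos^{-d-1}r$. When $\tan r=h\chi_d$, its logarithmic derivative in $r$ has absolute value at most
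$$
h^{-1}\chi_d(1+h^2\chi_d^2)+(d+1)h\chi_d,
$$
whose mean is at most $C\sqrt d/h$. Moving the centre in a unit direction $v$ changes $r$ at rate $-\langle u,v\rangle$, and $E|\langle u,v\rangle|\le d^{-1/2}$. The first proposals from points $x,\tilde x\in B$ at distance $\eta$ are therefore within $C\eta/h\le1/8$ in total variation.

With probability at least $3/8$, the proposal from $x$ has $u_{d+1}\le0$ and $\alpha\le2h\sqrt d$. Such a point is bright, and is accepted with probability at least $e^{-3}$ from either $x$ or $\tilde x$. So (13) holds for $x,\tilde x$ with a universal constant.

*A discrete Hardy inequality.* Fix $\xi$ and $s\in(0,\eta)$. Let $g_k$ and $\omega_k$ be the values of $g$ and $\omega$ at the finitely many points $(s+k\eta,\xi)$, $k\ge0$. Since $\partial_s\log\omega\le2\sqrt d+L$, the density $\omega$ grows by at most a universal factor when $s$ increases by at most $\eta$. By (4),
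$$
\sum_{j\ge k}\omega_j\le N\omega_k,\qquad N=1+C\Lambda/\eta\le C\kappa\Lambda/h.
$$
Multiply the inequality $g_j^2\le g_0^2+2\sum_{k=1}^j|g_k||g_k-g_{k-1}|$ by $\omega_j$, sum over $j$, and apply Young's inequality. This gives
$$
\sum_k\omega_kg_k^2\le2N\omega_0g_0^2+4N^2\sum_{k\ge1}\omega_k(g_k-g_{k-1})^2.
$$
Now use (13) and $\omega_k\le C\omega_{k-1}$, and integrate over $s$ and $\xi$. Since $t\le s$, the initial points lie in $A_\delta$, and
$$
\|g\|^2\le2N\int_{A_\delta}g^2d\mu+CN^2\mathcal D_h(g).
$$
Subtract from $g$ the best constant in Corollary 1. Using $h\sqrt d\le\Lambda$, we obtain
$$
\mathrm{var}_\mu(g)\le C(N\kappa^2\sqrt d+N^2)\,\mathcal D_h(g)\le C\kappa^3\Lambda^2h^{-2}\,\mathcal D_h(g).
$$

*Upper bound.* If $x'$ is dark, then $t(x)\le x'_{d+1}-x_{d+1}$. Hence
$$
\mathcal D_h^\dagger(t)\le2E_\mu(x'_{d+1}-x_{d+1})^2\le C\,E(\alpha^4+\alpha^2u_{d+1}^2)\le Ch^2 .
$$
Apply Proposition 1 with $g=t$. ∎

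### A.7 Proof of Theorem 4

*Part 1.* Use Proposition 2 with $r_0=d^{-1/2}$, so that $\delta=ah/16$. On $A_\delta$ we have $|\Phi|\ge1/h$ and $|x-o|^2=b^2+2at$. By (5), it follows that $c\beta^{-1}b^{-d}\le w\le C\beta b^{-d}$ there.

The sets $A^\pm=A_\delta\cap\{\pm2\sqrt d\,x_1\ge1\}$ are at distance at least $r_0$. By (6), $\mu(A^\pm)\ge c\beta^{-1}\sqrt d\,\delta$. For $x\in A^+$,
$$
P_h(x,\cdot)\ge\frac{c}{hd\,\sup_{A_\delta}w}\;\mu(\cdot\cap A^-).
$$
Therefore
$$
\varrho(P_h)\ge\frac{c\,\mu(A^+)\mu(A^-)}{hd\,\sup_{A_\delta}w}\ge c\beta^{-3}ha^2b^d.
$$

*Part 2.* Let $P$ be either kernel, and suppose that $P(x,\cdot)\ge\theta(x)Q$ with $\rho=\mu(\theta)>0$. Then $\theta\le1$, and invariance gives $\rho Q\le\mu$.

Let $G$ be the set of pairs of points whose longitudes have inner product less than $1/2$. The longitude is uniform under $\mu$, so the standard cap bound $\mathbb P(\xi_1\ge z)\le e^{-dz^2/2}$ gives $(\mu\times\mu)(G^c)\le e^{-d/8}$. Split the mass of $\theta\mu\times Q$ between $G$ and $G^c$. For the stationary chain, this gives
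$$
\rho\le\mathbb P\{(X_0,X_1)\in G\}+\rho^{-1}e^{-d/8},
$$
and hence $\rho\le\mathbb P\{(X_0,X_1)\in G\}+e^{-d/16}$.

The event $|x_{1:d}|<1/2$ implies $|\Phi(x)|<1$, which has Cauchy probability at most $Ce^{-cd}$. The event $\alpha>0.1$ also has probability at most $Ce^{-cd}$. Outside these events, a transition in $G$ must move a distance of at least $\sqrt3/4>0.4$. This is impossible for $P_h^0$, which proves its bound.

For $P_h$, such a move requires a dark arc of length $2\vartheta>0.2$. The half-length $\vartheta$ satisfies
$$
x_{d+1}^2+u_{d+1}^2=a^2/\cos^2\vartheta\ge1.01a^2.
$$
If $x_{d+1}\ge0$, this forces $|u_{d+1}|\ge a/10$. If $x_{d+1}<0$, a dark proposal already forces $u_{d+1}\ge a$. By the cap bound, $|u_{d+1}|\ge a/10$ has probability at most $2e^{-da^2/200}$. ∎
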